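\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Pixel limits in the assembly of diffraction data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how few detector pixels are needed to assemble a three dimensional diffraction signal from exposures of unknown orientation. For almost every particle in a band-limited shell model the answer is one pixel per resolution shell, at any photon flux. The count histogram of a single pixel already fixes the intensity on its entire shell up to a rotation, and with it the phases. The proof continues the histogram to complex values of the intensity, where it reveals the positions of the complex critical points of the signal.
\end{abstract}

\maketitle

A signal sampled at unknown positions is usually put together by matching: each measurement shows a piece large enough to be recognized, and overlapping pieces are joined. As the pieces shrink there is less to recognize. In the extreme case a measurement is one noisy number, the signal at a random point, and unlimited measurements yield only a histogram of values. Every area-preserving rearrangement of the signal has the same histogram, so the geometry would seem to be lost. We show that for diffraction signals it is not.

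The question arises in single particle imaging with x-ray lasers \cite{Neutze}, where each exposure records a section through the diffraction intensity of a randomly oriented particle. Elser \cite{Elser} named this assembly problem crypto-tomography and studied it in a minimal model of $N$ independent objects that turn together about one axis. A peculiarity of that model is that every object is watched by exactly one pixel. In an experiment the counterpart of an object is a spherical shell of reciprocal space, which turns about all three axes and is watched by a whole ring of pixels. We ask whether the ring is needed.

Our model keeps the one-pixel feature and restores the full rotation group. On a shell, rescaled to the unit sphere $S^2$, the scattering amplitude is
\begin{equation}\label{psi}
\psi(q)=\sum_{l\le L}\sum_{|m|\le l}\Psi_{lm}Y_{lm}(q),\qquad \psi(-q)=\overline{\psi(q)} .
\end{equation}
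The second equation is Friedel's law for real contrast. These amplitudes form a real vector space of dimension $(L+1)^2$, and ``almost every'' refers to Lebesgue measure on it. The intensity
\begin{equation}\label{w}
w(q)=|\psi(q)|^2=\psi(q)\psi(-q)
\end{equation}
is an even polynomial of degree $d=2L$. A particle consists of $N$ shells with independent amplitudes $\psi_n$ of degrees $L_n$, and shell $n$ has one pixel, in a known direction $e_n$. An exposure selects a uniformly random rotation $R$ and records independent Poisson counts $k_n$ with means $w_n(Re_n)$. The flux is absorbed in the scale of the amplitudes and may be arbitrarily small. We suppose that the distribution of the counts is known exactly. Since
\begin{equation}\label{moments}
\Big\langle\prod_n \frac{k_n!}{(k_n-j_n)!}\Big\rangle=\Big\langle\prod_n w_n(Re_n)^{j_n}\Big\rangle
\end{equation}
and the intensities are bounded, this is the same as knowing the joint distribution of the $w_n(Re_n)$.

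Earlier work has concentrated on reducing the number of photons. Huldt \textit{et al.} \cite{Huldt} needed enough of them to classify exposures by cross-correlation. Elser's information criterion \cite{Elser} asks for only logarithmically many in the number of resolution elements, and was later interpreted as a crossover between easy and hard reconstructions \cite{Loh}. Correlation methods going back to Kam \cite{Kam} have reached three photons per exposure \cite{Ardenne}. For shell models it is now a theorem that moments of order three identify a generic signal, under conditions on the numbers of shells \cite{Bendory,Balanov}. All of these methods compare many points on the same shell. We know of no uniqueness result for this problem that does without such comparisons. We prove two.

\textit{Theorem 1. Let $L\ge4$. Almost every amplitude $\psi$ has the following property. If $\tilde w\ge0$ is any even polynomial of degree at most $2L$ that gives the same count distribution in one pixel as $w$, then $\tilde w(Sq)=w(q)$ for some rotation $S$. If also $\tilde w=|\tilde\psi|^2$ with $\tilde\psi$ of the form (\ref{psi}), then $\tilde\psi(Sq)=\pm\psi(\pm q)$.}

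\textit{Theorem 2. Let $L_1\ge6$ and all $L_n\ge4$. Suppose the Legendre polynomials satisfy $P_l(e_1\cdot e_n)\ne0$ for all $n$ and all even $l\le2L_n$. For almost every particle, the distribution of $(k_1,\ldots,k_N)$ determines $(w_1,\ldots,w_N)$ up to one common rotation, among all nonnegative even polynomials with the same bounds on their degrees.}

The condition on the pixel directions excludes only finitely many angles. A shell without a pixel is never seen, so $N$ pixels are also necessary. Some amplitudes must be excepted. In polar coordinates, $\psi=1+\sin^4\!\vartheta\cos m\varphi$ has degree four and the same histogram for $m=2$ and $m=4$, although the intensity has two maxima in one case and four in the other.

We take from Gieseker, Kn\"orrer and Trubowitz \cite{GKT} the idea of reading a distribution of values as a period, continuing it analytically, and applying Deligne's theorems to the resulting monodromy. They combined this with Torelli's theorem to recover the Fermi curves of a generic lattice Schr\"odinger operator from its density of states. Our intensities factor, so they are not generic polynomials, and we assume no regularity of the competitor $\tilde w$. In place of Torelli's theorem we use a norm estimate that locates the critical points directly.

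The analysis takes place on the complex sphere $X=\{q\in\mathbb C^3:q\cdot q=1\}$. Its projective closure $\bar X$ is a smooth quadric, obtained by adding a conic $D$ at infinity. Near a point of $D$ we use coordinates $(u,s)$ in which $D=\{u=0\}$ and the antipodal map $\iota(q)=-q$ is $u\to-u$. Let $V_k$ be the complex polynomials of degree at most $k$, restricted to $X$. These are exactly the holomorphic functions $f$ on $X$ for which $u^kf$ is holomorphic along $D$. The area element extends to the form $\omega=dq_1\wedge dq_2/q_3$. It has no zeros or poles on $X$, has a double pole along $D$, and is odd under $\iota$.

For any $\psi\in V_L$ put $w(q)=\psi(q)\psi(-q)$. Let $A\subset\bar X$ be the curve $u^L\psi=0$, and let $P$ be the set of critical points of $w$ on $X$ at which $w\neq0$. We call $\psi$ \textit{regular} if

(i) $A$ is smooth and irreducible, and $A$, $\iota A$ and $D$ are pairwise transverse;

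(ii) the points of $P$ are nondegenerate, and two of them have the same value of $w$ only if they are antipodal.

\noindent We then write $P=\{\pm p_i\}$ and $t_i=w(p_i)$. Theorem 1 will be proved for every regular amplitude.

\textit{Lemma 1. Let $L\ge4$. Almost every amplitude is regular. For regular $\psi$, no nonzero element of $V_4$ vanishes on $P$, and no nonzero element of $V_d$ vanishes on $P$ together with its gradient.}

The amplitudes (\ref{psi}) are a real form of $V_L$, so for the first claim it is enough to prove regularity outside a proper algebraic subset of $V_L$. By Bertini's theorem a generic $A$ is smooth, irreducible and transverse to $D$. For each $q\in X$ the map $\psi\mapsto(\psi(q),\psi(-q))$ is onto $\mathbb C^2$, so Sard's theorem makes $A$ and $\iota A$ transverse in $X$. Near $D$ their equations are $a(s)\pm u\,b(s)+O(u^2)=0$, where $a$ and $b$ come from the parts of $\psi$ of degree $L$ and $L-1$. Generically $a$ and $b$ have no common zero, which gives (i).

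Under a variation $\delta\psi=\alpha$,
\begin{equation}\label{vary}
\delta\log w(q)=\frac{\alpha(q)}{\psi(q)}+\frac{\alpha(-q)}{\psi(-q)} .
\end{equation}
Take a point $p$ with $w(p)\ne0$, and $\alpha=(1+p\cdot q)\,\ell(q)$, where $\ell$ is a linear form vanishing at $p$. This $\alpha$ vanishes to second order at $-p$, and it changes the gradient of $\log w$ at $p$ by an arbitrary amount. Sard's theorem then gives generic nondegeneracy. If $p$ and $p'\ne\pm p$ are nondegenerate critical points, choose $\alpha\in V_3$ vanishing at $-p$ and $\pm p'$ but not at $p$. To first order this moves the critical value at $p$ and not the one at $p'$. Coincidences of values are therefore confined to a proper algebraic subset, which gives (ii).

To count $P$, blow up the $2L$ points of $A\cap D$. The curves $A$, $\iota A$, $D$ and the exceptional curves now cross normally, and $w$ has the nonzero orders $1$, $1$, $-2L$ and $2-2L$ along them. So $dw/w$ is a section of the logarithmic cotangent bundle with no zeros on these curves. Its number of zeros is the top Chern number of that bundle, which equals the Euler characteristic of the complement of the curves \cite{Silvotti}. Here $\chi(X)=2$, the curve $A$ has genus $(L-1)^2$, and $A$ meets $\iota A$ in $2L^2-2L$ points of $X$. Hence
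\begin{align}
|P|&=2-2\left[2-2(L-1)^2-2L\right]+2L^2-2L\nonumber\\
&=6L^2-6L+2>d^2\ge 8d .\label{count}
\end{align}

Now let $f\in V_k$ be nonzero. The derivatives $w_\xi=\xi\cdot(q\times\nabla w)$ lie in $V_d$, and their common zeros are the critical points of $w$. The points of $P$ are isolated critical points, so for generic $\xi$ the function $w_\xi$ does not vanish identically on any component of $\{f=0\}$ that meets $P$. Each zero of $f$ in $P$ is then an isolated solution of $q\cdot q=1$, $f=w_\xi=0$. It has multiplicity at least two if the gradient of $f$ also vanishes there. B\'ezout's inequality bounds the total multiplicity by $2kd$. Comparison with (\ref{count}), for $k=4$ and $k=d$, proves the lemma.

We next describe the level curves $C_t=\{w=t\}\subset X$ of a regular amplitude. Each carries the 1-form $\eta$ defined by $\omega=dw\wedge\eta$, which is odd under $\iota$. By (i), at each point of $A\cap D$ we have, up to a nonvanishing factor,
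\begin{equation}\label{node}
u^dw=(s-s_1(u))(s-s_2(u)),
\end{equation}
with $s_1(0)=s_2(0)=0$ and $s_1'(0)\ne s_2'(0)$. Substituting $s=u\sigma$ shows that $C_t$ has two branches there. Both have $u$ as a coordinate and depend holomorphically on $t$, for all $t$. Adding one point to each branch gives a family of compact curves $\Gamma_t$ that is smooth near the added points. There $\eta=O(u^{d-3})\,du$, so $h\eta$ is holomorphic on a smooth $\Gamma_t$ whenever $h\in V_2$. For a holomorphic form we write $\|\alpha\|^2=i\int\alpha\wedge\bar\alpha$.

Near $p_i$ there are coordinates with $w-t_i=xy$, in which $\eta$ is a nonvanishing function times $dx/x$. Let $\delta_i$ be the vanishing cycle $|x|=|y|$, and put $\nu_i=\delta_i-\iota\delta_i$. As $t\to t_i$, for every even polynomial $h$,
\begin{equation}\label{limit}
\int_{\nu_i}h\eta\to c_i\,h(p_i),\qquad c_i\ne0 .
\end{equation}
The same coordinates show, for even $h\in V_2$, that
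\begin{equation}\label{blowup}
\|\eta\|\to\infty,\qquad \|(h-h(p_i))\,\eta\|=O(1) .
\end{equation}
Indeed $|dx/x|^2$ has a logarithmically divergent integral, while $(|x|^2+|y|^2)|dx/x|^2$ has a bounded one. By the Picard--Lefschetz formula, a small circuit about $t_i$ acts on cycles $\gamma$ that are odd under $\iota$ by
\begin{equation}\label{PL}
T_i\gamma=\gamma\pm\tfrac12(\gamma,\nu_i)\,\nu_i ,
\end{equation}
where $(\cdot,\cdot)$ is the intersection pairing. This holds on $C_t$ as well as on $\Gamma_t$.

The data enter through the maximum of $w$ on $S^2$, which is one of the $t_i$, say $t_0$. For real $t$ just below $t_0$ the real level set consists of two small ovals. Suitably oriented, they form $\nu_0$. The probability density of the intensity there is therefore the period
\begin{equation}\label{density}
\rho(t)=\frac1{4\pi}\int_{\nu_0}\eta .
\end{equation}

To compare $w$ with a competitor, let $\tilde w\in V_d$ be any nonconstant even polynomial, and mark the objects built from it with tildes. Removing finitely many points from the $t$ plane leaves a domain $B$ over which both families of level curves are smooth and topologically locally trivial, and their completions $\Gamma_t$, $\tilde\Gamma_t$ form smooth projective families. We base loops at a real point just below $t_0$. A linear map is \textit{equivariant} if it commutes with the monodromy around all loops in $B$. Such a map extends flatly to every $t\in B$.

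We use two theorems of Deligne on smooth projective families of curves over $B$ (Ref.~\cite{Deligne}, 4.2.6 and 4.1.2):

(D1) The monodromy representation on $H^1(\Gamma_t,\mathbb C)$ is a direct sum of irreducible representations.

(D2) If a map $H^1(\Gamma_t,\mathbb C)\to H^1(\tilde\Gamma_t,\mathbb C)$ is equivariant, so is each of its three Hodge components: the one preserving types, the one taking $H^{1,0}$ to $H^{0,1}$, and the one taking $H^{0,1}$ to $H^{1,0}$.

\noindent Both statements pass to the part $H$ of $H^1(\Gamma_t,\mathbb C)$ that is odd under $\iota$. We identify cycles with cohomology classes by Poincar\'e duality, so that $\int_\gamma\alpha=(\gamma,\alpha)$.

Let $U\subset H$ be spanned by the images of $\nu_0$ under monodromy. It is stable under complex conjugation. By (\ref{limit}) $\nu_0\ne0$, so by (\ref{PL}) the operator $T_0-1$ has rank one on $H$. It is therefore nonzero on exactly one of the irreducible summands of $H$. That summand contains $\nu_0$ and must be $U$. Thus $U$ is irreducible, it is isomorphic to no other summand, and $T_0$ has infinite order on it. The pairing is nonzero on $U$ by (\ref{PL}), and hence nondegenerate. So $H=U\oplus U^\perp$, and we let $\Pi$ be the projection onto $U$.

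This projection preserves Hodge types. To see this, let $J_\theta$ multiply $H^{1,0}$ by $e^{i\theta}$ and $H^{0,1}$ by $e^{-i\theta}$. By (D2) the projection $J_\theta\Pi J_\theta^{-1}$ is equivariant. It must preserve $U$ and $U^\perp$, and it acts on $U$ as a scalar, which by continuity in $\theta$ is $1$. Having the same rank as $\Pi$, it equals $\Pi$. Consequently $U=U^{1,0}\oplus U^{0,1}$, both parts are nonzero, and $\|\Pi\alpha\|\le\|\alpha\|$ for holomorphic $\alpha\in H$.

The central step is that an equivariant map, which is a purely topological object, carries polynomials to polynomials without raising their degree.

\textit{Lemma 2. Let $\phi:U\to H^1(\tilde\Gamma_t,\mathbb C)$ be equivariant and nonzero, and let $k=0$ or $2$. There is a constant $\kappa>0$, and for each even $h\in V_k$ a polynomial $\tilde h\in V_k$, such that for all $t\in B$}
\begin{equation}\label{transfer}
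\phi\,\Pi(h\eta)=\tilde h\tilde\eta,\qquad \|\tilde h\tilde\eta\|=\kappa\,\|\Pi(h\eta)\| .
\end{equation}

By (D2) the two type-changing components of $\phi\Pi$ are equivariant. Each annihilates one of $U^{1,0}$ and $U^{0,1}$, and so by irreducibility annihilates $U$. Hence $\phi$ preserves types. It is also injective, and Schur's lemma says that it multiplies the invariant Hermitian form $i(\alpha,\bar\beta)$ by a constant $\kappa^2>0$.

It follows that $\phi\Pi(h\eta)$ is a holomorphic form on $\tilde\Gamma_t$, depending holomorphically on $t$. The form $\tilde\eta$ has no zeros on $\tilde C_t$. Dividing by it defines a holomorphic function $\tilde h$ on $\tilde w^{-1}(B)$ that satisfies (\ref{transfer}).

To bound the degree of $\tilde h$, put $c=(2k+3)/d$, which is less than $1$ because $d\ge8$. Multiply the inequality $\|\tilde h\tilde\eta\|^2\le\kappa^2\|h\eta\|^2$ by $(1+|t|)^{-c}$ and integrate over $B$. Fubini's theorem gives
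\begin{equation}\label{weighted}
\int_X\frac{|\tilde h|^2\,\omega\wedge\bar\omega}{(1+|\tilde w|)^{c}}\le\kappa^2\int_X\frac{|h|^2\,\omega\wedge\bar\omega}{(1+|w|)^{c}} .
\end{equation}
Near $D$ the integrand on the right is at most a constant times $|u|^{-1}|u^dw|^{-c}$. By (\ref{node}) and $c<1$, the integral of $|u^dw|^{-c}$ over the complex variable $s$ is bounded uniformly in $u$. The right side is therefore finite.

The left side now shows that $\tilde h$ is locally square integrable on $X$. A square integrable holomorphic function extends across a curve, so $\tilde h$ is holomorphic on all of $X$. Near $D$ we have $1+|\tilde w|=O(|u|^{-d})$, so the integrand on the left is at least a positive constant times $|u^k\tilde h|^2|u|^{-1}$. Thus $u^k\tilde h$ is square integrable and extends across $D$. This means $\tilde h\in V_k$, and the lemma is proved.

As a first application take $\tilde w=w$, $k=0$, and let $\phi$ be the inclusion. Then $\Pi\eta$ is a constant multiple of $\eta$. The constant is $1$, because $(\nu_0,\Pi\eta)=(\nu_0,\eta)\ne0$. So
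\begin{equation}\label{etaU}
\eta\in U\quad\text{for all }t\in B .
\end{equation}

Now suppose that $\tilde w$ is real and has the same distribution on $S^2$ as $w$. We must produce a map $\phi$. Sending $\gamma\in U$ to the germ of the function $\int_\gamma\eta$ turns monodromy into analytic continuation. This map is nonzero, and therefore injective. By (\ref{density}) it identifies $U$ with the span of all analytic continuations of $\rho$.

But $\rho$ is also a period of $\tilde\eta/4\pi$, taken over the real level set of $\tilde w$. So $U$ is a quotient of a subrepresentation of $H_1(\tilde C_t,\mathbb C)$. The kernel of the map to $H_1(\tilde\Gamma_t,\mathbb C)$ is spanned by loops about the added points, which monodromy only permutes. Since $T_0$ has infinite order on $U$, that kernel cannot have $U$ as a composition factor. Hence $U$ is a composition factor of $H_1(\tilde\Gamma_t,\mathbb C)$, and (D1) provides an equivariant embedding $\phi$.

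By Lemma 2 with $k=0$ and (\ref{etaU}), $\phi\eta$ is a nonzero constant multiple of $\tilde\eta$. Rescale $\phi$ so that $\phi\eta=\tilde\eta$. The equivariant map $\phi+\iota^*\phi$ then annihilates $\eta$, so it is zero. The image of $\phi$ is thus odd, and $\tilde h$ in Lemma 2 is even.

The even elements of $V_2$ are the quadratic forms, with $1=q\cdot q$. We have obtained a linear map $\Lambda:h\mapsto\tilde h$ of this six dimensional space to itself, with $\Lambda1=1$ and
\begin{equation}\label{ratio}
\|\tilde\eta\|=\kappa\|\eta\|,\qquad
\frac{\|(\Lambda h)\tilde\eta\|}{\|\tilde\eta\|}\le\frac{\|h\eta\|}{\|\eta\|} .
\end{equation}
Let $m_t$ be the probability measure on $\tilde C_t$ proportional to $|\tilde\eta|^2$. Applying (\ref{ratio}) to $h-h(p_i)$ and using (\ref{blowup}), we find
\begin{equation}\label{concentrate}
\int|\Lambda h-h(p_i)|^2\,dm_t\to0\qquad(t\to t_i).
\end{equation}
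If $\Lambda h=0$ then $h$ vanishes on $P$, and $h=0$ by Lemma 1. So $\Lambda$ is invertible.

Let $Z(q)$ be the symmetric matrix of quadratic forms with entries $\Lambda^{-1}(q_aq_b)$. By (\ref{concentrate}), the matrix $qq^T$ converges in $m_t$-probability to $Z(p_i)$. The map $q\mapsto qq^T$ is proper, with fibers $\pm q$. Therefore $Z(p_i)=\tilde p_i\tilde p_i^T$ for some $\tilde p_i\in X$, and $m_t$ concentrates at $\pm\tilde p_i$. In particular $\tilde w(\tilde p_i)=t_i$. Moreover $\tilde p_i$ is a critical point of $\tilde w$. Otherwise the integral of $|\tilde\eta|^2$ near $\pm\tilde p_i$ would stay bounded, whereas it is asymptotically all of $\|\tilde\eta\|^2$, which diverges.

It remains to see that the correspondence $p_i\mapsto\tilde p_i$ is a rotation. The $2\times2$ minors of $Z$ are quartic forms vanishing on $P$, so by Lemma 1 they vanish identically. By unique factorization $Z=e\,rr^T$, where either $e$ is quadratic and the vector $r$ is constant, or $e$ is constant and $r$ is linear. The six entries of $Z$ are linearly independent, which excludes the first case. Thus $Z(q)=(Sq)(Sq)^T$ for a complex matrix $S$. Since $\operatorname{tr}Z=\Lambda^{-1}1=q\cdot q$, we have $S^TS=1$, and $\tilde p_i=\pm Sp_i$. The polynomial $\tilde w(Sq)-w(q)$ now vanishes on $P$ together with its gradient, and Lemma 1 gives
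\begin{equation}\label{result}
\tilde w(Sq)=w(q).
\end{equation}

To show that $S$ is real, note that the only complex orthogonal symmetries of $w$ are $\pm1$. Indeed by (ii) a symmetry $G$ takes each $p_i$ to $\pm p_i$. Then $q\times Gq$ vanishes on $P$, hence identically, and $G$ is a scalar. Conjugating (\ref{result}) shows that $S^{-1}\bar S$ is such a symmetry. An imaginary matrix cannot satisfy $S^TS=1$, so $S$ is real. Because $w$ is even we may take $\det S=1$.

The phases follow by the irreducibility argument of Bruck and Sodin \cite{Bruck}. If $\tilde w$ has the amplitude $\tilde\psi$, the zero divisor of $\tilde\psi(Sq)$ on $\bar X$ is contained in $A+\iota A$ and has the same degree as $A$. It is therefore $A$ or $\iota A$. So $\tilde\psi(Sq)=\lambda\psi(\pm q)$, and (\ref{w}) gives $\lambda^2=1$. This proves Theorem 1.

For Theorem 2 we must also align the shells. Let all the $\psi_n$ be regular. By Theorem 1 a competitor has $\tilde w_n=w_n\circ S_n$, and after a common rotation $S_1=1$. Fix $n>1$. Let $g(q)$ be the average of $w_n$ over the circle of directions $q'$ with $q\cdot q'=e_1\cdot e_n$. This averaging commutes with rotations and multiplies harmonics of degree $l$ by $P_l(e_1\cdot e_n)$. By hypothesis it is injective on the even part of $V_{2L_n}$. Hence $g$, like $w_n$, is preserved by no rotation except the identity.

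Put $f=g\circ S_n-g$. Equality of the moments (\ref{moments}) with $j_1=j$ and $j_n=1$ reads
\begin{equation}\label{orth}
\int_{S^2}w_1^{\,j}f\,\omega=0,\qquad j=0,1,2,\ldots
\end{equation}
We claim that $f$ vanishes on the set $P$ belonging to $w_1$.

By (\ref{orth}) the image under $w_1$ of the signed measure $f\omega$ is zero, so $\int_{\nu_0}f\eta=0$ just below $t_0$. By continuation, $f\eta$ has zero periods on the span $U^\circ\subset H_1(C_t,\mathbb C)$ of the monodromy images of $\nu_0$. This span maps onto $U$. By (\ref{limit}) and (\ref{etaU}), no $\nu_i$ is orthogonal to $U$. So some $\gamma\in U^\circ$ has $(\gamma,\nu_i)\ne0$, and (\ref{PL}) puts $\nu_i$ in $U^\circ$. Then (\ref{limit}) gives $f(p_i)=0$, as claimed.

A rotation has only three parameters with which to meet these conditions, and we finish by exhibiting four independent ones. By Lemma 1 no three planes cover $P$, so we can choose $p_1,\ldots,p_4\in P$ with any three linearly independent. Write $\ell_{ab}(q)=\det(p_a,p_b,q)$ and vary $\psi_1$ by
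\begin{equation}
\alpha=\ell_{23}^2\,\ell_{24}^2\,(1+p_1\cdot q)\,\ell(q)\in V_6 ,
\end{equation}
where $\ell$ is a linear form vanishing at $p_1$. By (\ref{vary}) this changes the gradient of $\log w_1$ arbitrarily at $p_1$, and not at all at $p_2,p_3,p_4$. The same can be done for each of the four points. They are nondegenerate, so the local holomorphic map $\psi_1\mapsto(p_1,\ldots,p_4)\in X^4$ is a submersion.

For fixed $g$, consider the quadruples that lie on a curve $g\circ S=g$ for some complex rotation $S$ that does not preserve $g$. They form a constructible set of dimension at most $3+4$, while $X^4$ has dimension $8$. The amplitudes $\psi_1$ that admit some $S_n\ne1$ therefore lie locally in a proper analytic subset, and have measure zero. This holds for every regular $\psi_n$, and the exceptional pairs form a semialgebraic set. Fubini's theorem completes the proof of Theorem 2.

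We close with what the theorems mean for finite data. The moments (\ref{moments}) are polynomials in the $\Psi_{lm}$. By Hilbert's basis theorem, agreement of finitely many of them, a number independent of the particle, forces agreement of all. A least squares fit to their empirical values stays bounded, because $\langle w\rangle$ is the squared norm of $\psi$, and each of its limit points has the true moments. Under the hypotheses of the theorems the fitted intensities therefore converge almost surely to the true ones, up to rotation.

The convergence is necessarily slow. For one pixel and $E$ exposures the count histogram is a sufficient statistic. Under Wilson statistics with mean count $\mu$, its $k$th entry has mean $x_k=E\mu^k/(1+\mu)^{k+1}$. The entropy of the histogram is then at most
\begin{equation}
\sum_k\left[(1+x_k)\log(1+x_k)-x_k\log x_k\right]=O(\log^2E)
\end{equation}
at fixed $\mu$. Learning $b$ bits about the particle from one pixel thus requires $\log E$ to be at least of order $\sqrt b$. We have not found a matching upper bound or an efficient algorithm, and our argument does not cover $L\le3$. What the theorems establish is that the rest of the ring is not needed for uniqueness: with unlimited data, one pixel per shell identifies almost every signal.

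\end{document}
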